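# A Linear Proof of Almost Global Stability for the SE₅(3) Navigation Observer Under Uniform Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the stability theorem of Benahmed, Berkane and Hamel for their inertial navigation observer on $\mathrm{SE}_5(3)$. The setting is theirs: noise-free measurements, a bounded and uniformly observable translational model, and uniformly positive definite Riccati weights. We make explicit that the process weight is bounded, since the theorem can fail otherwise. We show that the attitude error, including its coupling to the translational error, is represented exactly by a linear differential equation for an unnormalized quaternion. Almost global asymptotic stability then follows from one variation-of-constants estimate, without input-to-state stability, cascade or stable manifold theorems. The same estimate identifies all non-convergent initial conditions and shows that the three positive attitude gains need not be distinct.

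## I. Introduction

An inertial navigation system integrates gyroscope and accelerometer readings and uses other sensors to correct the resulting drift. The invariant extended Kalman filter does this with local convergence guarantees [2]. Nonlinear observers in the tradition of the complementary filter [3] aim at almost global asymptotic stability (AGAS). Building on the auxiliary states of [4], Benahmed, Berkane and Hamel [1] designed such an observer on $\mathrm{SE}_5(3)$ for a large class of sensors. Their main theorem asserts AGAS under uniform observability, for three distinct positive attitude gains.

The proof in [1] combines three external results:

- exponential stability of Riccati observers [5];
- almost global input-to-state stability (ISS) of the attitude error [6], which belongs to the robustness theory for isolated unstable equilibria [7];
- Angeli's cascade theorem [8].

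The tutorial [9] also argues through a cascade, and [10] treats a related observer by invoking a theorem of [11].

Two earlier arguments are closer to ours. Berkane and Tayebi [12] showed that the Rodrigues vector of the *unperturbed* complementary filter obeys a linear equation, without assuming distinct gains. Bouazza, Berkane and Hamel [13] treated a perturbed *reduced* attitude on the two-sphere directly. They fix the translational error, apply Barbalat's lemma, show that at most one trajectory approaches the repelling equilibrium, and conclude by Fubini's theorem. We share their first and last steps. The middle of their argument does not transfer as it stands to $\mathrm{SO}(3)$, where distinct gains produce saddle points.

In this paper, we show that the full *perturbed* attitude equation becomes linear when the quaternion is left unnormalized. Every solution of this linear equation tends to a real number, and the attitude error vanishes asymptotically exactly when that number is nonzero. The exceptional initial quaternions therefore lie in a hyperplane. The undesired equilibria never have to be located or linearized.

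The ingredients have classical origins. Davenport's method writes the attitude cost as a quadratic form in the quaternion (see [14]), and the gradient flow of a Rayleigh quotient is a normalized linear flow [15]. Our asymptotic estimate is an elementary case of the theory of integrable perturbations associated with Levinson [16]. The contribution is to use these ideas in place of the ISS and cascade analysis. We also prove the classical Riccati estimate [5], [17], so none of the cited results is needed to check the proof.

## II. Notation

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[a]_\times b=a\times b$. We write $\otimes$ for the Kronecker product and $\operatorname{vec}$ for column stacking. The group $\mathrm{SE}_5(3)$ consists of the matrices

$$\mathcal T(R,z)=\begin{bmatrix}R&z\\0&I_5\end{bmatrix},\qquad R\in\mathrm{SO}(3),\quad z\in\mathbb R^{3\times5}.$$

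The size of a rotation is $|R|_I:=\|I_3-R\|_F/\sqrt8$, the sine of half its angle. The set $\Pi:=\{R:|R|_I=1\}$ of half-turns is a smooth image of the two-sphere, so it has measure zero in $\mathrm{SO}(3)$.

The quaternions $\mathbb H=\mathbb R\oplus\mathbb R^3$ have basis $1,e_1,e_2,e_3$, and we write $q=\operatorname{Re}q+\operatorname{Im}q$. Their norm is multiplicative, and $ab=-a^\top b+a\times b$ for $a,b\in\mathbb R^3$. The formula $\mathcal R(q)a:=qaq^{-1}$ defines a homomorphism from the nonzero quaternions onto $\mathrm{SO}(3)$, and

$$|\mathcal R(q)|_I=\frac{|\operatorname{Im}q|}{|q|},\qquad \frac{d}{dt}\mathcal R(q)=\mathcal R(q)\,[2\operatorname{Im}(q^{-1}\dot q)]_\times. \tag{1}$$

The second identity follows from $\frac d{dt}(qaq^{-1})=q(\Omega a-a\Omega)q^{-1}$, where $\Omega=q^{-1}\dot q$. Neither identity requires $|q|=1$.

## III. Problem Formulation

### A. Kinematic Model and Observer

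We recall the construction of [1]. The position, velocity and attitude satisfy

$$\dot p=v,\qquad \dot v=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times,$$

where $g$ is gravity and $\omega,a^{\mathcal B}$ are measured. Put $z=[\,p\ \ v\ \ e_1\ \ e_2\ \ e_3\,]$ and $X=\mathcal T(R,z)$. Then $\dot X=XU+XD-DX$, with

$$U=\begin{bmatrix}[\omega]_\times&[\,0\ \ a^{\mathcal B}\ \ 0_{3\times3}\,]\\0&0_{5\times5}\end{bmatrix},\quad D=\begin{bmatrix}0_{3\times3}&0\\0&\bar A^\top\end{bmatrix},\quad \bar A=\begin{bmatrix}0&1&0\\0&0&g^\top\\0&0&0_{3\times3}\end{bmatrix}.$$

Each of the $m$ sensors supplies known signals $y_i\in\mathbb R^3$ and $r_i\in\mathbb R^5$ with $y_i=-R^\top zr_i$. Substitution shows that this covers the four measurement types of [1]:

| Measurement $\eta$ | $y_i$ | $r_i^\top$ |
|---|---|---|
| $R^\top(\xi-\gamma p)$, with $\xi$ and $\gamma\in\{0,1\}$ known | $\eta$ | $[\,\gamma\ \ 0\ \ {-\xi^\top}]$ |
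| $p+Rb$, with $b$ known | $b$ | $[\,1\ \ 0\ \ {-\eta^\top}]$ |
| $v$ | $0$ | $[\,0\ \ 1\ \ {-\eta^\top}]$ |
| $R^\top v$ | $\eta$ | $[\,0\ \ {-1}\ \ 0_{1\times3}]$ |

Define

$$A(t)=\bar A\otimes I_3-I_5\otimes[\omega]_\times,\qquad C(t)=[\,r_1\ \cdots\ r_m\,]^\top\otimes I_3,$$

and let $P$ solve

$$\dot P=AP+PA^\top-PC^\top QCP+V,\qquad P(0)=P(0)^\top>0. \tag{2}$$

The observer state $\hat X=\mathcal T(\hat R,\hat z)$, with $\hat z=[\,\hat p\ \ \hat v\ \ \hat e_1\ \ \hat e_2\ \ \hat e_3\,]$, evolves by

$$\dot{\hat X}=\hat XU+\hat XD-D\hat X+\Delta\hat X,\qquad \Delta=\begin{bmatrix}[\Delta_R]_\times&\Delta_T\\0&0\end{bmatrix}.$$

The corrections are

$$\Delta_R=\frac12\sum_{i=1}^3\rho_i\,\hat e_i\times e_i,\qquad \operatorname{vec}\Delta_T=(I_5\otimes\hat R)\,K^{\mathcal B}\,(I_m\otimes\hat R^\top)\Delta_z, \tag{3}$$

where $K^{\mathcal B}=PC^\top Q$ and $\Delta_z$ stacks the residuals $-(\hat Ry_i+\hat zr_i)$.

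### B. Objective

The error is $E=X\hat X^{-1}=\mathcal T(\tilde R,\tilde z)$, where $\tilde R=R\hat R^\top$ and $\tilde z=z-\tilde R\hat z$. Differentiation gives $\dot E=ED-DE-E\Delta$, that is,

$$\dot{\tilde R}=-\tilde R[\Delta_R]_\times,\qquad \dot{\tilde z}=\tilde z\bar A^\top-\tilde R\Delta_T. \tag{4}$$

The true trajectory, the functions $Q(t),V(t)$ and the matrix $P(0)$ are fixed throughout. Only the initial estimate varies.

**Assumption 1.** The matrices $A,C,Q,V$ are continuous on $[0,\infty)$, and $A,C,V$ are bounded. The weights are symmetric and satisfy $Q(t)\ge\varepsilon I$ and $V(t)\ge\varepsilon I$ for some $\varepsilon>0$.

The differentiability of $A$ and $C$ assumed in [1] is not needed. Boundedness of $V$ is a standard hypothesis for Riccati observers and is tacit in [1]. Remark 1 shows that it cannot be omitted.

**Definition 1.** Let $\phi$ be the transition matrix of $A$. The pair $(A,C)$ is *uniformly observable* if, for some $\delta,\mu>0$ and all $t\ge0$,

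$$\int_t^{t+\delta}\phi(s,t)^\top C(s)^\top C(s)\phi(s,t)\,ds\ \ge\ \delta\mu I_{15}. \tag{5}$$

Our objective is to prove that $E=I_8$ is AGAS. This means that, for every initial time $t_0\ge0$, it is Lyapunov stable and attracts all initial errors outside a set of measure zero in $\mathrm{SO}(3)\times\mathbb R^{3\times5}$.

## IV. Main Result

### A. Motivation

Let $\tilde e_i=e_i-\tilde R\hat e_i$ denote the last three columns of $\tilde z$. The attitude equation in (4) reads

$$\dot{\tilde R}=-\tilde R\Big[\frac12\sum_{i=1}^3\rho_i\big(\tilde R^\top(e_i-\tilde e_i)\big)\times e_i\Big]_\times. \tag{6}$$

An ISS analysis treats the terms containing $\tilde e_i$ as an arbitrary small disturbance. Their actual effect is only to move the reference vectors from $e_i$ to $e_i-\tilde e_i$, so (6) is still a complementary filter.

When $\tilde e_i=0$, the Rodrigues vector $\operatorname{Im}q/\operatorname{Re}q$ linearizes this filter [12]. When $\tilde e_i\ne0$, trajectories may cross $\Pi$, where that vector is undefined. We therefore keep its numerator and denominator as separate variables.

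### B. Translational Error Dynamics

**Lemma 1.** Let Assumption 1 hold and let $(A,C)$ be uniformly observable. Then $P$ exists on $[0,\infty)$, and $x:=\operatorname{vec}(R^\top\tilde z)$ satisfies

$$\dot x=(A-PC^\top QC)\,x. \tag{7}$$

There is an $\alpha>0$ and, for each $t_0\ge0$, a constant $c$ such that

$$\|\tilde z(t)\|_F\le c\,e^{-\alpha(t-t_0)}\|\tilde z(t_0)\|_F,\qquad t\ge t_0. \tag{8}$$

If $Q$ is bounded, $c$ can be chosen independently of $t_0$.

**Proof:** See Appendix A. ∎

By (7), the signal $\tilde z(\cdot)$ is determined by $\tilde z(t_0)$ and does not depend on $\tilde R(t_0)$. Since $\mathrm{SO}(3)$ is compact, all solutions of (4) exist for $t\ge t_0$. The closed-loop matrix is printed as $A+K^{\mathcal B}C$ in [1], but the error equation of that paper, which is (4), gives the sign in (7).

### C. Attitude Error Dynamics

Define two real-linear maps of $\mathbb H\cong\mathbb R^4$ by

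$$\Lambda=\tfrac12\operatorname{diag}(0,\ \rho_2+\rho_3,\ \rho_1+\rho_3,\ \rho_1+\rho_2),\qquad F(t)q=\frac14\sum_{i=1}^3\rho_i\,\tilde e_i(t)\,q\,e_i .$$

**Proposition 1.** Let the signals $\tilde e_i(\cdot)$ be continuous, and let $q$ be a nonzero solution of the linear equation

$$\dot q=-\Lambda q+F(t)q. \tag{9}$$

Then $\mathcal R(q(t))$ is the solution of (6) with initial value $\mathcal R(q(t_0))$.

**Proof:** See Appendix B. ∎

Since $\mathcal R$ is onto, one linear equation describes all attitude trajectories that share the same $\tilde z(t_0)$.

### D. Almost Global Asymptotic Stability

**Theorem 1.** Let Assumption 1 hold, let $(A,C)$ be uniformly observable, and let $\rho_1,\rho_2,\rho_3>0$, not necessarily distinct. Then the equilibrium $E=I_8$ of (4) is AGAS. More precisely, for each $t_0\ge0$:

1. For every $\tilde z(t_0)$ there is a rotation $R_*$ such that $E(t)\to I_8$ if and only if $\tilde R(t_0)\notin R_*\Pi$. Each such solution converges exponentially, with a prefactor that depends on its initial condition.
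2. The equilibrium is Lyapunov stable and attracts a neighborhood of itself. Stability is uniform in $t_0$ if $Q$ is bounded.

**Proof:** See Appendix C. ∎

Theorem 1 contains [1, Theorem 1]. It also shows that a translational error of any size merely translates the exceptional set $\Pi$ of the unperturbed filter within $\mathrm{SO}(3)$.

**Remark 1.** The following example, which is not used in the proof, shows that AGAS can fail for unbounded $V$. Take $\omega=0$ and $Q=I$. Measure one landmark at the origin and the three directions $R^\top e_i$. Then $C^\top C=\operatorname{diag}(1,0,1,1,1)\otimes I_3$, and the constant pair $(A,C)$ is observable. With $\theta(t)=(2+2|g|^2)e^t$, the matrix $P=\operatorname{diag}(\theta,\theta,1,1,1)\otimes I_3$ solves (2) for

$$V=\begin{bmatrix}\theta+\theta^2&-\theta&0\\-\theta&\theta&-g^\top\\0&-g&I_3\end{bmatrix}\otimes I_3 ,$$

and completing squares gives $V\ge\frac12I$. Write $x=(x_p,x_v,x_1,x_2,x_3)$ in blocks of size three. Equation (7) gives $\dot x_v=\sum_ig_ix_i$ and $\dot x_i=-x_i$. Thus $x_v+\sum_ig_ix_i$ is conserved, and almost every error fails to converge to zero.

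## V. Conclusion

The error system of the $\mathrm{SE}_5(3)$ observer is solved by two successive linear equations: the Kalman error equation (7) and the quaternion equation (9). Under Assumption 1 and uniform observability, almost global convergence reduces to the fact that a nonzero linear functional vanishes only on a hyperplane. The argument uses the specific innovation (3) and exact measurements. It does not give the robustness to arbitrary disturbances that an ISS analysis provides.

## Appendix

### A. Proof of Lemma 1

*Error equation.* The $i$-th residual is $-(\hat Ry_i+\hat zr_i)=\hat R(R^\top\tilde z)r_i$. Hence $\Delta_z=(I_m\otimes\hat R)Cx$, and (3) gives $\operatorname{vec}(\hat R^\top\Delta_T)=PC^\top QCx$. By (4),

$$\frac d{dt}(R^\top\tilde z)=-[\omega]_\times R^\top\tilde z+R^\top\tilde z\bar A^\top-\hat R^\top\Delta_T .$$

Vectorizing yields (7).

*Bound on $P$.* This is the classical duality argument [17]. We work on the maximal interval of existence of $P$. Equation (2) has the form $\dot P=BP+PB^\top+V$ with $B=A-\frac12PC^\top QC$, so variation of constants gives $P>0$.

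Along any solution of $\dot\lambda=-A^\top\lambda+C^\top u$, completing the square gives

$$\frac d{ds}(\lambda^\top P\lambda)=\lambda^\top V\lambda+2u^\top CP\lambda-(CP\lambda)^\top Q(CP\lambda)\le\lambda^\top V\lambda+\frac{|u|^2}{\varepsilon}. \tag{10}$$

Given $t$ and a unit vector $\zeta$, we choose a solution with $\lambda(t)=\zeta$. If $t<\delta$, take $\tau=0$, $u=0$ and $\lambda(s)=\phi(t,s)^\top\zeta$. If $t\ge\delta$, take $\tau=t-\delta$ and

$$\begin{aligned}G(s)&=\int_\tau^s\phi(s',\tau)^\top C(s')^\top C(s')\phi(s',\tau)\,ds', &\nu&=G(t)^{-1}\phi(t,\tau)^\top\zeta,\\ \lambda(s)&=\phi(\tau,s)^\top G(s)\nu, & u(s)&=C(s)\phi(s,\tau)\nu ,\end{aligned}$$

so that $\lambda(\tau)=0$.

In both cases, $\lambda$ and $u$ are bounded on $[\tau,t]$ independently of $t$ and $\zeta$. Indeed, $C$ is bounded, $\|\phi\|\le e^{\delta\sup\|A\|}$ on this interval, and in the second case $\|G(t)^{-1}\|\le1/(\delta\mu)$ by (5). Integrating (10) over $[\tau,t]$ gives $\zeta^\top P(t)\zeta\le\kappa$ for a constant $\kappa$. Thus $0<P\le\kappa I$, and $P$ exists for all time.

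*Decay.* From (2),

$$\frac d{dt}P^{-1}=-P^{-1}A-A^\top P^{-1}+C^\top QC-P^{-1}VP^{-1}. \tag{11}$$

Therefore $L=x^\top P^{-1}x$ satisfies

$$\dot L=-x^\top C^\top QCx-x^\top P^{-1}VP^{-1}x\le-(\varepsilon/\kappa)L .$$

Since $\|\tilde z\|_F^2=|x|^2\le\kappa L$, we obtain (8) with $\alpha=\varepsilon/(2\kappa)$ and $c^2=\kappa\|P(t_0)^{-1}\|$.

Finally, (11) shows that $h=\operatorname{tr}P^{-1}$ satisfies $\dot h\le2\|A\|h+\operatorname{tr}(C^\top QC)-\varepsilon h^2/15$. If $Q$ is bounded, the right side is negative above a fixed value of $h$. Then $h$ is bounded, and so is $c$. ∎

### B. Proof of Proposition 1

The map $q\mapsto e_iqe_i$ negates $1$ and $e_i$ and fixes the other two basis vectors. Hence $\Lambda q=\frac14\sum_i\rho_i(q+e_iqe_i)$, and (9) is

$$\dot q=-\frac14\sum_{i=1}^3\rho_i\big(q+(e_i-\tilde e_i)\,q\,e_i\big).$$

A nonzero solution of a linear equation never vanishes, so we may set $w_i=q^{-1}(e_i-\tilde e_i)q=\mathcal R(q)^\top(e_i-\tilde e_i)$. Then

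$$2\operatorname{Im}(q^{-1}\dot q)=-\frac12\sum_{i=1}^3\rho_i\operatorname{Im}(1+w_ie_i)=-\frac12\sum_{i=1}^3\rho_i\,w_i\times e_i .$$

By (1), $\mathcal R(q)$ solves (6). Solutions of (6) are unique, which proves the claim. ∎

### C. Proof of Theorem 1

Fix $\tilde z(t_0)$, and hence $F(\cdot)$. By Proposition 1, $\tilde R=\mathcal R(q)$ for a solution $q$ of (9). Put $f=\|F\|$ and $k=c(\rho_1+\rho_2+\rho_3)/(4\alpha)$. Since $f\le\frac14\sum_i\rho_i|\tilde e_i|$, estimate (8) gives

$$\beta(\tau):=\exp\Big(\int_\tau^\infty f\Big)-1\ \le\ \exp\Big(k\|\tilde z(t_0)\|_F\,e^{-\alpha(\tau-t_0)}\Big)-1. \tag{12}$$

In particular, $\beta$ decays exponentially.

Let $t\ge\tau\ge t_0$. Because $\Lambda\ge0$, every solution of (9) satisfies $|q(t)|\le|q(\tau)|\exp\int_\tau^tf$, and so is bounded. Variation of constants gives

$$\big|q(t)-e^{-\Lambda(t-\tau)}q(\tau)\big|\ \le\ \int_\tau^tf(s)|q(s)|\,ds\ \le\ \beta(\tau)\,|q(\tau)|. \tag{13}$$

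For $s\ge0$, the map $e^{-\Lambda s}$ preserves the real part and multiplies the norm of the imaginary part by at most $e^{-\sigma s}$, where $\sigma=\frac12\min_{i\ne j}(\rho_i+\rho_j)>0$.

*The limit.* The real part of (13) shows that $\operatorname{Re}q(t)$ is Cauchy as $t\to\infty$. The imaginary part, with $\tau=(t_0+t)/2$, shows that $\operatorname{Im}q(t)\to0$ exponentially. Thus $q(t)$ tends to a real number $\ell(q(t_0))$, and $\ell$ is linear because (9) is. Letting $t\to\infty$ in (13) yields

$$|\ell(q(t_0))-\operatorname{Re}q(\tau)|\le\beta(\tau)|q(\tau)|. \tag{14}$$

Choose $\tau$ with $\beta(\tau)<1$ and apply (14) to the solution passing through $q(\tau)=1$. Its limit is nonzero, so $\ell$ is not the zero functional.

*Item 1.* If $\ell(q(t_0))\ne0$, then $|\tilde R|_I=|\operatorname{Im}q|/|q|\to0$ exponentially. Together with (8), this gives $E\to I_8$ exponentially. If $\ell(q(t_0))=0$, then (14) gives $|\operatorname{Re}q|/|q|\to0$, so $|\tilde R|_I\to1$.

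Let $q_*$ be a unit normal to the hyperplane $\ker\ell$, and put $R_*=\mathcal R(q_*)$. The inner product of $q_*$ and $q$ is $\operatorname{Re}(q_*^{-1}q)$. By (1), $\ell(q(t_0))=0$ therefore holds exactly when $R_*^\top\tilde R(t_0)\in\Pi$.

*Item 2.* Scale $q$ so that $|q(t_0)|=1$, and suppose that $d:=|\tilde R(t_0)|_I+\beta(t_0)\le\frac12$. Taking $\tau=t_0$ in (13) gives $|\operatorname{Im}q(t)|\le d$ and $|\operatorname{Re}q(t)|\ge1-d\ge\frac12$. Hence $|\tilde R(t)|_I\le2d$ for all $t\ge t_0$, and $\ell(q(t_0))\ne0$.

By (12), $d\to0$ as $E(t_0)\to I_8$. With (8), this proves stability and local attraction. These bounds depend on $t_0$ only through $c$, so stability is uniform when $Q$ is bounded.

*Measure zero.* The non-convergent initial errors are those for which $|\tilde R(t_0+n)|_I\to1$ as the integer $n$ tends to infinity. By continuous dependence on initial conditions, they form a Borel set. For each $\tilde z(t_0)$, the corresponding slice of this set is the null set $R_*\Pi$. By Fubini's theorem, the whole set has measure zero. ∎

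## References

[1] S. Benahmed, S. Berkane and T. Hamel, "A geometric approach for pose and velocity estimation using IMU and inertial/body-frame measurements," arXiv:2504.03764, 2025.

[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] R. Mahony, T. Hamel and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[4] M. Wang, S. Berkane and A. Tayebi, "Nonlinear observers design for vision-aided inertial navigation systems," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[5] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, 2017.

[6] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent and multi-rate vector measurements," *IEEE Trans. Automatic Control*, 2024; arXiv:2210.11510.

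[7] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[8] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[9] S. Berkane, "Aided inertial navigation systems: A tutorial using modern Lie group methods," arXiv:2603.07143, 2026.

[10] A. Melis, T. Bouazza, S. Berkane and T. Hamel, "Relative pose-velocity estimation using dual IMU measurements and relative position sensing," arXiv:2605.13031, 2026.

[11] P. van Goor, T. Hamel and R. Mahony, "Synchronous observer design for inertial navigation systems with almost-global convergence," *Automatica*, 2025.

[12] S. Berkane and A. Tayebi, "On the design of attitude observers on the special orthogonal group SO(3)," arXiv:1606.06208, 2016.

[13] T. Bouazza, S. Berkane and T. Hamel, "A geometric observer for visual-inertial odometry using optical-flow constraints," arXiv:2611.20098, 2026.

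[14] M. D. Shuster and S. D. Oh, "Three-axis attitude determination from vector observations," *J. Guidance and Control*, vol. 4, 1981.

[15] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems*, Springer, 1994.

[16] N. Levinson, "The asymptotic nature of solutions of linear systems of differential equations," *Duke Math. J.*, vol. 15, 1948.

[17] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Engineering*, vol. 83, 1961.
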